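\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\newtheorem{theorem}{Theorem}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\lev}{\operatorname{level}}
\newcommand{\nexptime}{\textsc{NExpTime}\xspace}

\begin{document}

\title{A short hardness proof for the product homomorphism problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Given finite relational structures $\A_1,\ldots,\A_n$ and $\B$ with a
common schema, does the direct product $\prod_i\A_i$ map homomorphically
to $\B$? This is the \emph{product homomorphism problem} (PHP). It
belongs to \nexptime, since one can write out the product, guess a map,
and check it. Hardness follows from work of Willard~\cite{Willard10},
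which uses domains of bounded size and relations of unbounded arity.
Ten Cate and Dalmau~\cite{CD12,CD15} established the following sharper
statement, of which this note gives a simpler proof.

\begin{theorem}[\cite{Willard10,CD12}]\label{thm:main}
The PHP is \nexptime-complete. It remains \nexptime-hard under each of
the following restrictions:
\begin{enumerate}
\item all relations are binary and all domains have size at most a fixed
  constant;
\item there is only one relation and all domains have size at most a
  fixed constant;
\item there is only one relation and it is binary.
\end{enumerate}
\end{theorem}

Most of the proof in~\cite{CD12} is devoted to the third case, that of
digraphs. Many binary relations are first packed into two relations, and
then into one relation of large arity. This relation is normalized and
encoded by a digraph with nodes for the elements and for the positions
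of the tuples. A product of such digraphs has four types of nodes. Nodes
of the fourth type, which mix elements with tuple positions, need a
separate argument just to choose their images, and the edges are then
checked type by type.

Our main contribution is a reduction that goes directly from binary
relations to digraphs. Each factor becomes a stack of copies of its
domain, and each pair in a relation becomes a single edge. There are no
tuple nodes, so the mixed nodes do not arise. The new product consists
of the encoding of the old product together with some unwanted nodes,
and one inequality takes care of every edge at an unwanted node. We keep
two ideas from~\cite{CD12}: long directed paths control where nodes can
be mapped, and unwanted nodes go to extra nodes of the target, chosen
according to the least index among their components. Arguments about
levels are also familiar from digraph encodings of constraint
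satisfaction problems~\cite{FV98,BDJN15}.

Theorem~\ref{thm:main}.1 is proved by the tiling reduction
of~\cite{CD12}, which adapts that of~\cite{Willard10}; we claim no
novelty for it. Theorems~\ref{thm:main}.2 and~\ref{thm:main}.3 each
follow from it in a single step. For Theorem~\ref{thm:main}.2 we use a
padding element, as in~\cite{CD12}, but need no auxiliary relation and
no second reduction. The only result used without proof is the hardness
of exponential tiling, which is also the starting point of the earlier
proofs. Our comparisons refer to the text of~\cite{CD12}; we know of no
simpler proof in the later literature.

In the last section we check that the new digraphs also support the
application to CQ-definability given in~\cite{CD12}.

Throughout, relations are given as lists of tuples, $C$ denotes the
domain of a structure $\C$, and $\A\to\B$ means that there is a
homomorphism from $\A$ to $\B$. A tuple belongs to a relation of
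$\prod_i\A_i$ if, for every $i$, its $i$-th projection belongs to that
relation of $\A_i$.

\section{Proof of Theorem~\ref{thm:main}.1}

\begin{proof}
There are a fixed finite set $T$ of tiles and fixed relations
$H,V\subseteq T^2$ for which the following problem is \nexptime-hard
(\cite[Theorem~6.1.2]{BGG97}, in the form stated
in~\cite[Corollary~3.3]{Tobies00}). Given a word $t_0\cdots t_{p-1}$
over $T$, put $m=p+1$ and decide whether there is a \emph{tiling}, that
is, a map $\tau:\mathbb{Z}_{2^m}\times\mathbb{Z}_{2^m}\to T$ such that,
for all $x,y$ and all $0\le j<p$,
\[
 (\tau(x,y),\tau(x+1,y))\in H,\qquad
 (\tau(x,y),\tau(x,y+1))\in V,\qquad
 \tau(j,0)=t_j .
\]

Write $x[i]$ for the bit of weight $2^i$ in $x$, and let
$\id=\{(0,0),(1,1)\}$. For $0\le\ell\le m$ and $0\le i<m$,
put\footnote{In~\cite{CD12} the relation $\{(0,1),(1,0)\}$ is used at
every bit that changes. This also admits pairs that are not successors,
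so we distinguish the two directions.}
\[
 S_{\ell,i}=\begin{cases}
   \{(1,0)\} & \text{if } i<\ell,\\
   \{(0,1)\} & \text{if } i=\ell,\\
   \id       & \text{if } i>\ell.
 \end{cases}
\]
Then $x'=x+1$ in $\mathbb{Z}_{2^m}$ if and only if there is an $\ell$
such that $(x[i],x'[i])\in S_{\ell,i}$ for all $i$. Here $\ell$ is the
number of trailing ones of $x$.

We take $2m$ factors $\X_i,\Y_i$ ($0\le i<m$) with domain $\{0,1\}$, and
a target $\B$ with domain $T$. Their binary relations $H_\ell,V_\ell$
($0\le\ell\le m$) and $P_j$ ($0\le j<p$) are as follows:
\[
\begin{array}{c|ccc}
      & H_\ell     & V_\ell     & P_j\\ \hline
 \X_i & S_{\ell,i} & \id        & \{(j[i],j[i])\}\\
 \Y_i & \id        & S_{\ell,i} & \{(0,0)\}\\
 \B   & H          & V          & \{(t_j,t_j)\}
\end{array}
\]
This instance is computable in polynomial time. Read an element of the
product as a position $(x,y)$, with $x[i]$ supplied by $\X_i$ and $y[i]$
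by $\Y_i$. In the product, $\bigcup_\ell H_\ell$ is the horizontal
successor relation, $\bigcup_\ell V_\ell$ is the vertical successor
relation, and $P_j$ is a single loop at $(j,0)$. The homomorphisms from
the product to $\B$ are therefore exactly the tilings.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}.2}

\begin{proof}
Let $\A_1,\ldots,\A_n,\B$ be an instance as in
Theorem~\ref{thm:main}.1, with binary relations $R_1,\ldots,R_k$, and
let $\A=\prod_i\A_i$. For a structure $\C$ over this schema, let $\C^*$
have domain $C\cup\{*\}$, where $*$ is new, and one relation $R$,
consisting of the tuples $(c_0,c_1,\ldots,c_k)$ such that
\begin{enumerate}
\item[(i)] $c_0\ne *$;
\item[(ii)] at most one of $c_1,\ldots,c_k$ differs from $*$;
\item[(iii)] if $j\ge1$ and $c_j\ne *$, then $(c_0,c_j)\in R_j^{\C}$.
\end{enumerate}
There are $|C|+\sum_j|R_j^{\C}|$ such tuples, so $\C^*$ is computable in
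polynomial time, and the domain has grown by only one element. We show
that $\A\to\B$ if and only if $\prod_i\A_i^*\to\B^*$.

Given a homomorphism $h:\A\to\B$, extend it by sending every element
outside $A$ to $*$. Let $(v_0,\ldots,v_k)$ be a tuple of $R$ in
$\prod_i\A_i^*$. By (i)--(iii) in the factors, $v_0$ lies in $A$, at
most one $v_j$ with $j\ge1$ lies in $A$, and for such a $j$ we have
$(v_0,v_j)\in R_j^{\A}$. Hence the image of the tuple satisfies
(i)--(iii).

Conversely, let $g:\prod_i\A_i^*\to\B^*$ be a homomorphism, and write
$z=(*,\ldots,*)$. For each $a\in A$ the tuple $(a,z,\ldots,z)$ is in
$R$, so $g(a)\in B$ by~(i). If $(a,a')\in R_j^{\A}$, the tuple stays in
$R$ when its $j$-th $z$ is replaced by $a'$. Since $g(a')\ne *$,
condition (iii) gives $(g(a),g(a'))\in R_j^{\B}$. Thus $g$ restricts to
a homomorphism from $\A$ to $\B$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}.3}\label{sec:digraphs}

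\begin{proof}
Again let $\A_1,\ldots,\A_n,\B$ be an instance as in
Theorem~\ref{thm:main}.1, with binary relations $R_1,\ldots,R_k$, and
let $\A=\prod_i\A_i$. For a structure $\C$ over this schema, let $G(\C)$
be the digraph with node set $C\times\{0,\ldots,k+1\}$ and with an edge
\begin{itemize}
\item from $(c,j)$ to $(c,j+1)$, for $c\in C$ and $0\le j\le k$;
\item from $(c,j-1)$ to $(c',j+1)$, for $1\le j\le k$ and
  $(c,c')\in R_j^{\C}$.
\end{itemize}
We call $j$ the \emph{level} of $(c,j)$. Obtain $G^+(\B)$ from $G(\B)$
by adding one new node $s_\lambda$ at each level
$\lambda=\frac12,\frac32,\ldots,k+\frac12$, and adding an edge from $u$
to $v$ whenever at least one of $u,v$ is new and
\begin{equation}\label{eq:rise}
  \lev(v)\ \ge\ \lev(u)+1 .
\end{equation}
Note that the old edges satisfy~\eqref{eq:rise} too. The digraphs
$G(\A_1),\ldots,G(\A_n)$ and $G^+(\B)$ are computable in polynomial
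time, so it suffices to prove the following.

\begin{trivlist}
\item \textbf{Claim:} $\A\to\B$ if and only if
$\prod_i G(\A_i)\to G^+(\B)$.
\end{trivlist}

Call a node $v=((a_1,j_1),\ldots,(a_n,j_n))$ of $\prod_iG(\A_i)$
\emph{aligned} if all the $j_i$ have the same value $j$, and in that
case identify it with $((a_1,\ldots,a_n),j)$. The aligned nodes induce
exactly the digraph $G(\A)$, because the levels of the two ends of an
edge determine which relation (equality or one of the $R_j$) must hold
in every factor.

Let $h:\A\to\B$ be a homomorphism. Put $g(a,j)=(h(a),j)$ on the aligned
nodes. This preserves the edges of $G(\A)$. For every other node $v$,
put $g(v)=s_\lambda$ with $\lambda=\frac12+\min_i j_i$; this node exists
since $\min_i j_i<\max_i j_i\le k+1$. For all nodes $v$, aligned or not,
we then have
\[
  \lev(g(v))=\min\Bigl\{\tfrac12+\min_i j_i,\ \ \max_i j_i\Bigr\}.
\]
Along an edge of the product every $j_i$ increases by at least $1$, and
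hence so does the right-hand side. An edge with a non-aligned end is
therefore sent to a pair that contains a new node and
satisfies~\eqref{eq:rise}, that is, to an edge of $G^+(\B)$. So $g$ is a
homomorphism.

Conversely, let $g:\prod_iG(\A_i)\to G^+(\B)$ be a homomorphism. All
levels of $G^+(\B)$ lie between $0$ and $k+1$. By~\eqref{eq:rise}, a
directed walk with $k+1$ edges in $G^+(\B)$ must visit exactly the
levels $0,1,\ldots,k+1$, so it has the form $(b,0),\ldots,(b,k+1)$ with
$b\in B$. For $a\in A$, apply this to the image of the path
$(a,0),\ldots,(a,k+1)$. We obtain an element $h(a)\in B$ such that
$g(a,j)=(h(a),j)$ for all $j$. If $(a,a')\in R_j^{\A}$, then $g$ sends
the edge from $(a,j-1)$ to $(a',j+1)$ to an edge from $(h(a),j-1)$ to
$(h(a'),j+1)$, which means that $(h(a),h(a'))\in R_j^{\B}$. So $h$ is a
homomorphism from $\A$ to $\B$.
\end{proof}

\section{Application: CQ-definability}

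In the \emph{CQ-definability problem} we are given a finite structure
$\C$ and a relation $S$ on $C$, and we ask whether $S=q(\C)$ for some
conjunctive query $q$. Willard~\cite{Willard10} proved that this problem
is co\nexptime-complete, and ten Cate and Dalmau derived the following
fixed-schema version. Their reduction relies on the path lengths in
their digraphs, and not only on the statement of
Theorem~\ref{thm:main}.3. We verify that the same reduction works for
ours.

\begin{theorem}[\cite{CD12}]
CQ-definability is co\nexptime-hard even when $\C$ is a digraph and $S$
is unary.
\end{theorem}

\begin{proof}
With the notation of Section~\ref{sec:digraphs}, put $\D_0=G^+(\B)$ and
$\D_i=G(\A_i)$ for $1\le i\le n$, and let $\D=\prod_{i=1}^n\D_i$. Then
$\D$ has a directed walk with $k+1$ edges, and no $\D_i$ has a longer
one. For $0\le i\le n$, let $\C_i$ be $\D_i$ together with a new node
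$d_i$ that has an edge to every node of $\D_i$. Let $\C$ be the disjoint
union of the $\C_i$, with edge relation $E$, and let
$S=\{d_1,\ldots,d_n\}$. We show that $S$ is definable if and only if
$\D\not\to\D_0$.

Suppose that $h:\D\to\D_0$ is a homomorphism. Every edge of
$\prod_{i=1}^n\C_i$ ends in $\D$, so sending all remaining nodes to
$d_0$ extends $h$ to a homomorphism $\prod_{i=1}^n\C_i\to\C_0$. This
product is a union of connected components of $\C^n$. Using the first
projection on the other components, we get a homomorphism $\C^n\to\C$
that sends $(d_1,\ldots,d_n)$ to $d_0$. Conjunctive queries are
preserved by products and homomorphisms, so any conjunctive query that
selects all of $S$ also selects $d_0$. Hence $S$ is not definable.

Now suppose that $\D\not\to\D_0$, and consider
\[
 q(x)\;=\;\exists (y_v)_{v\in D}\,
   \Bigl(\bigwedge_{v\in D}E(x,y_v)\ \wedge
         \bigwedge_{(u,v)\in E^{\D}}E(y_u,y_v)\Bigr).
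\]
This query holds at $d_i$ exactly when $\D\to\D_i$. So it holds at
$d_1,\ldots,d_n$, by the projections, and fails at $d_0$. It fails at
every other node as well, since it requires a directed walk with $k+2$
edges starting at $x$. Thus $q(\C)=S$.
\end{proof}

\end{document}
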